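# Four Active Causes Suffice: Acquiring NIN-AND Tree Causal Models from Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A non-impeding noisy-AND tree (NAT) model specifies the conditional probability table of an effect with $n$ causes by a tree and $n$ numbers. It is usually acquired from a few table entries, each known only approximately. We determine which entries are needed to make the whole table accurate. We consider binary models with $n\ge4$ causes, each of which can be inactive, and let the acquisition method choose the entries. We give a polynomial-time method that asks for $n(n+1)/2$ entries, each with at most four active causes. If every answer is within $\eta$ of a NAT model, all $2^n$ acquired entries are within $20n\eta$ of that model. The parameters may be arbitrarily close to 0 or 1, and $\eta$ need not be known. No finite factor can replace $20n$ if at most three causes may be active, or if a deterministic method asks for even one entry fewer. With polynomially many entries of any kind, the factor remains $\Omega(n/\log n)$. The guarantee extends to tables outside the NAT class and to multi-valued models. Finally, suppose that outcomes are sampled at chosen configurations with at most $k$ active causes, for a fixed $k\ge4$. For a small maximum error $\varepsilon$, order $n^2/\varepsilon^2+n^3/\varepsilon$ outcomes are necessary and, up to a factor $\log n$, sufficient.

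## 1 INTRODUCTION

A node with $n$ binary parents in a Bayesian network carries a conditional probability table (CPT) of $2^n$ entries. Causal models avoid assessing these entries one at a time. The noisy-OR [Pea88] does so for causes that reinforce each other. Non-impeding noisy-AND trees (NIN-AND trees, or NATs) [XJ07] also allow causes, and groups of causes, to undermine each other. They still need only $n$ numbers, but the tree must be acquired as well.

Xiang and Truong [XT14] proposed inferring the tree from probabilities of low *order*, that is, with few active causes. They proved that the pairwise causal interactions (PCI) identify the minimal tree. Their PCI method uses orders one and two. Their structure elimination (SE) method, as evaluated, uses orders one and three. Both search a super-exponential space, assume that the true CPT is a NAT model, and are assessed under input errors by experiment. Later work extracts trees directly from partial or invalid interaction patterns [Xia19] and compresses general CPTs into NAT models [XJ16], [XJ18]. To our knowledge, none of these works bounds the error of the acquired CPT in terms of the errors in its input.

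Such a bound is what would justify acquiring a large table from a few entries. It does not follow from identifiability, because the interaction between two nearly certain causes, or two very weak ones, can be hidden by an arbitrarily small error. Many hidden interactions are harmless, but we show that some change a CPT entry by almost 1. We isolate the configuration responsible and show that one probability of order four resolves it.

The resulting method asks for $n(n+1)/2$ probabilities, exactly as many as the PCI method. It runs in polynomial time and amplifies input errors by at most $20n$ over the entire table (Theorem 1). The order four is optimal, so neither the PCI method nor SE with order three has any such guarantee. The number of probabilities is exactly optimal among deterministic methods. The factor is optimal up to a constant for any fixed order, and up to a logarithm among all methods with polynomially many queries (Theorem 2). For fixed order, we also determine the number of sampled scenarios needed, up to a logarithm (Theorem 3).

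Several tools come from other fields. PCI functions correspond to cographs [CLS81], and completing a partial one is the cograph sandwich problem solved in [GKS95]. The two trees in Lemma 1 are the two sides of the medial rule of proof theory, whose four-vertex pattern is studied in [Str07]. Lemma 2 uses the classical description of minterms and maxterms of read-once formulas as cliques and independent sets; see [CDW20].

Algorithms for learning read-once formulas [AHK93], [Sch94] set or observe Boolean inputs. In a NAT, the inputs are hidden and random, and a query can only delete some of them. For additive set functions, the best error amplification with polynomially many queries is about $\sqrt n$ [CDDK15], so Theorem 2 shows that NATs are substantially harder. Maximum-norm sample complexity for low-degree and sparse polynomials is studied in [DMVV26].

Section 2 fixes notation. Section 3 identifies interactions that suffice to determine a CPT. Section 4 presents the method and its guarantee. Section 5 proves the lower bounds, and Section 6 treats sampling errors.

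## 2 NIN-AND TREE CAUSAL MODELS

Let $C=\{1,\dots,n\}$, with $n\ge4$, be the binary causes of a binary effect. A *table* assigns to each $S\subseteq C$ the probability of the effect when exactly the causes in $S$ are active. The *order* of this entry is $|S|$. As in [XT14], a leak is treated as an ordinary cause, and the entry at $\emptyset$ is 0. We compare tables by
$$\|f-g\|=\max_{S\subseteq C}|f(S)-g(S)|.$$
This also bounds the normalized Euclidean distance used in [XT14].

We write a NAT $T$ as a formula in which each cause occurs once. The symbol $\wedge$ denotes a direct (undermining) gate, and $\vee$ denotes a dual (reinforcing) gate. The output gate is called the *top* gate. For $S\neq\emptyset$, the formula $T|S$ is obtained by deleting the causes outside $S$, deleting empty gates, and bypassing gates left with one input.

**Definition 1.** A *NAT model* is a pair $(T,p)$ with $p\in[0,1]^n$. Let $x_1,\dots,x_n$ be independent bits with $\Pr[x_i=1]=p_i$. The table of the model is
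$$f_{T,p}(S)=\Pr[\,T|S\text{ evaluates to 1 on }x\,].$$

Thus a direct gate multiplies success probabilities and a dual gate multiplies failure probabilities, as in [XT14]. A single $\vee$ gate is the noisy-OR.

Coupling the bits gives
$$|f_{T,q}(S)-f_{T,p}(S)|\le\sum_{i\in S}|q_i-p_i|.\tag{1}$$
The Kullback–Leibler divergence of Bernoulli$(u)$ from Bernoulli$(v)$ is at most $(u-v)^2/(v(1-v))$. Pinsker's inequality therefore gives
$$\|f_{T,q}-f_{T,p}\|^2\le\frac12\sum_i\frac{(q_i-p_i)^2}{p_i(1-p_i)},\tag{2}$$
where a term with $q_i=p_i$ is read as 0.

The *label* of a pair of causes is the type of their closest common gate. The labels of all pairs form the PCI function of [XT14]. Passing from $T$ to $T|S$ preserves labels. If $|S|\ge2$, separating one input of the top gate of $T|S$ from the others splits $S$ into two nonempty parts, and all pairs across the parts have the same label. We call this a *top split* of $S$.

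## 3 INTERACTIONS THAT DETERMINE A CPT

### 3.1 Crossing Pairs

**Definition 2.** Two disjoint pairs of causes *cross* if they can be written as $\{a,a'\}$ and $\{b,b'\}$ so that $ab$ and $a'b'$ have label $\wedge$, while $ab'$ and $a'b$ have label $\vee$.

**Lemma 1.** *Suppose two pairs cross in $T$, with the notation of Def. 2, and let $W$ be their union. Then $T|W$ is one of*
$$T_\wedge=(a\vee b')\wedge(a'\vee b),\qquad T_\vee=(a\wedge b)\vee(a'\wedge b').$$
*In particular, $aa'$ and $bb'$ have the same label, which is the subscript. Moreover,*
$$f_{T_\wedge,p}(W)-f_{T_\vee,p}(W)=p_ap_{a'}(1-p_b)(1-p_{b'})+(1-p_a)(1-p_{a'})p_bp_{b'}.\tag{3}$$

*Proof:* Take a top split of $W$. If its label is $\wedge$, it separates no pair labeled $\vee$. Its parts are then $\{a,b'\}$ and $\{a',b\}$, and $T|W=T_\wedge$. If its label is $\vee$, the same reasoning gives $T_\vee$.

As Boolean functions, $T_\wedge=T_\vee\vee(a\wedge a')\vee(b\wedge b')$. They differ exactly when $(x_a,x_{a'},x_b,x_{b'})$ is $(1,1,0,0)$ or $(0,0,1,1)$. This gives Eqn. (3). □

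**Example 1.** Let $p_a=p_{a'}=0.99$ and $p_b=p_{b'}=0.01$. Table 1 lists all entries at which the two trees differ. They are within 0.02 up to order three, yet they make almost opposite predictions at order four.

TABLE 1. Two models that are close up to order three

| Active causes | $T_\wedge$ | $T_\vee$ |
|---|---|---|
| $a,a'$ | 0.9801 | 0.9999 |
| $b,b'$ | 0.0001 | 0.0199 |
| $a,a'$ and one of $b,b'$ | 0.9802 | 0.9901 |
| $b,b'$ and one of $a,a'$ | 0.0099 | 0.0198 |
| all four | 0.9803 | 0.0197 |

### 3.2 Sufficiency of Partial PCI Functions

We next show that, in trees of any size, crossings are the only additional obstacle once the labels between successful and failed causes are known.

**Lemma 2.** *Let $T,T'$ be NATs over $C$, let $S\ne\emptyset$, and let $x\in\{0,1\}^S$. Put $S_t=\{i\in S:x_i=t\}$ for $t=0,1$. Suppose that $T$ and $T'$ give the same label to*

1. *every pair with one cause in $S_1$ and one in $S_0$, and*
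2. *every pair in $S_1$ that crosses a pair in $S_0$.*

*Then $T|S$ and $T'|S$ have the same value on $x$.*

By the first condition, the crossings in the second are the same for both trees.

*Proof:* Suppose that $T|S$ has value 1 and $T'|S$ has value 0. Descend $T|S$ from the top, entering every input of a $\wedge$ gate and one input of value 1 of a $\vee$ gate. The causes reached form a nonempty set $A\subseteq S_1$.

Any two members of $A$ have label $\wedge$ in $T$. The path from the top to a cause in $S\setminus A$ leaves the visited part at a $\vee$ gate. Hence each such cause has label $\vee$ in $T$ with some member of $A$.

The dual descent in $T'|S$ gives a nonempty set $B\subseteq S_0$. Any two of its members have label $\vee$ in $T'$, and each cause in $S\setminus B$ has label $\wedge$ in $T'$ with some member of $B$.

The trees agree on labels between $A$ and $B$. For $b\in B$, let $N(b)$ be the nonempty set of members of $A$ having label $\vee$ with $b$. Choose $b$ with $|N(b)|$ smallest, and choose $a'\in N(b)$. Some $b'\in B$ has label $\wedge$ with $a'$, so $a'\in N(b)\setminus N(b')$. Since $|N(b')|\ge|N(b)|$, there is also an $a\in N(b')\setminus N(b)$.

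The pairs $\{a,a'\}$ and $\{b,b'\}$ therefore cross. The label of $aa'$ in $T$ is $\wedge$. By Lemma 1, its label in $T'$ equals that of $bb'$, which is $\vee$. This contradicts the second condition. The other case follows by exchanging the trees. □

Now let each cause be classed as *low* or *high*. Call a pair *mixed* if it contains one cause of each class, and otherwise call it low or high according to its members.

**Proposition 1.** *Let $Z\subseteq C$. Let $q\in[0,1]^n$ equal 0 on the low causes of $Z$ and 1 on the high causes of $Z$. Suppose that $T$ and $T'$ give the same label to*

*(i) every mixed pair,*

*(ii) every high pair that crosses a low pair, and*

*(iii) every pair not contained in $Z$.*

*Then $f_{T,q}=f_{T',q}$.*

*Proof:* Fix a nonempty $S$ and an $x$ of positive probability under $q$. We verify the conditions of Lemma 2. A pair with different bits is either mixed or not contained in $Z$, so the first condition holds.

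Let $\{a,a'\}\subseteq S_1$ cross $\{b,b'\}\subseteq S_0$. If all four causes lie in $Z$, then (ii) applies to $aa'$. Otherwise, (iii) applies to $aa'$ or to $bb'$, and these two pairs have equal labels within each tree by Lemma 1. In both cases, the trees agree on $aa'$. Lemma 2 and averaging over $x$ complete the proof. □

## 4 ROBUST NAT ACQUISITION

A *query* is a set $S$ of active causes. Its answer $F(S)\in[0,1]$ may come from an expert or from data.

### 4.1 Building a NAT from Partial Labels

A collection $L$ of labeled pairs is *realizable* if some NAT gives these pairs these labels. The following procedure is the cograph sandwich algorithm of [GKS95].

**Procedure 1.** *Build*$(S,L)$

1. If $S$ has one cause, return it.
2. If the graph on $S$ of pairs labeled $\vee$ in $L$ is disconnected, apply *Build* to its components and join the results by a $\wedge$ gate.
3. Otherwise, if the graph of pairs labeled $\wedge$ is disconnected, apply *Build* to its components and join the results by a $\vee$ gate.
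4. Otherwise, report failure.

A tree returned by *Build*$(C,L)$ realizes $L$ by construction. Conversely, suppose that some NAT realizes $L$. For every $S$ with $|S|\ge2$, its top split of $S$ disconnects one of the two graphs, so the procedure never fails. There are fewer than $n$ nontrivial calls, and the total time is $O(n^3)$.

### 4.2 The Four-Cause Method

Put $\hat p_i=F(\{i\})$ and $r_i=\min(\hat p_i,1-\hat p_i)$. Class $i$ as high if $\hat p_i\ge1/2$, and as low otherwise.

We use two tests. Each makes one query, evaluates two candidate formulas at $\hat p$, and selects the candidate closer to the answer. The *gap* of a test is the distance between the two candidate values.

The *pair test* queries $\{i,j\}$ and compares $i\wedge j$ with $i\vee j$. Apart from ties, it is the decision rule of [XT14]. Its gap is
$$\hat p_i(1-\hat p_j)+\hat p_j(1-\hat p_i)=\tfrac12-2(\hat p_i-\tfrac12)(\hat p_j-\tfrac12).$$
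The left side is a convex combination of $\hat p_i$ and $1-\hat p_i$, and also of $\hat p_j$ and $1-\hat p_j$. Hence the gap is at least $\max(r_i,r_j)$. For a mixed pair, the right side shows that it is at least $1/2$.

The *crossing test* labels a high pair that crosses a low pair. It queries their union and compares $T_\wedge$ with $T_\vee$. By Eqn. (3), its gap has the form
$$\prod_{t=1}^4(\tfrac12+d_t)+\prod_{t=1}^4(\tfrac12-d_t),\qquad d_t\ge0.$$
The terms of odd degree cancel, so the gap is at least $1/8$.

**Algorithm 1.** *FourCauseAcq*$(C)$

1. Query each single cause, and compute $\hat p$, $r$ and the classes.
2. Label each mixed pair by a pair test, and give the label weight 1.
3. For each high pair that crosses a low pair according to line 2, choose one such low pair. Label the high pair by the crossing test, with weight 1.
4. Label every other pair $\{i,j\}$ by a pair test, with weight $\max(r_i,r_j)$.
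5. Sort the labels by decreasing weight, and let $L$ be the longest realizable prefix.
6. Return $(\hat T,\hat p)$, where $\hat T=\textit{Build}(C,L)$.

There is one query for each cause and one for each pair. In line 3, a crossing for $\{a,a'\}$ is found in $O(n)$ time, by looking for one low cause with labels $(\wedge,\vee)$ to $(a,a')$ and another with labels $(\vee,\wedge)$. Line 5 uses binary search and *Build*. The total cost is $O(n^3\log n)$ arithmetic operations and comparisons.

### 4.3 Accuracy

The first lemma shows that wrong labels of small weight do little harm, however many there are.

**Lemma 3.** *Let $0\le\theta<1$. Suppose that every label of weight greater than $\theta$ agrees with a NAT $T$. Then $\hat T$ has all these labels, and*
$$\|f_{\hat T,\hat p}-f_{T,\hat p}\|\le2n\theta.$$

*Proof:* These labels form a prefix that $T$ realizes, so they belong to $L$.

Let $Z=\{i:r_i\le\theta\}$. Obtain $q$ from $\hat p$ by rounding the low causes of $Z$ to 0 and its high causes to 1. The mixed labels have weight 1, which gives condition (i) of Prop. 1. It also follows that line 3 treats exactly the high pairs that cross a low pair in $T$, which gives (ii). A pair not contained in $Z$ has weight greater than $\theta$, which gives (iii).

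Hence $f_{\hat T,q}=f_{T,q}$. By Eqn. (1), replacing $q$ with $\hat p$ changes each table by at most $n\theta$. □

**Theorem 1.** *Algorithm 1 makes $n(n+1)/2$ queries, of order at most four, and uses $O(n^3\log n)$ operations. If a NAT model $(T,p)$ satisfies $|F(S)-f_{T,p}(S)|\le\eta$ for every queried $S$, then*
$$\|f_{\hat T,\hat p}-f_{T,p}\|\le20n\eta.$$
*If also $\eta<1/80$ and all $p_i$ lie in $[\rho,1-\rho]$ for some $\rho>7\eta$, then $\hat T$ and $T$ have the same PCI function, and the error is at most $\eta\sqrt{n/\rho}$.*

*Proof:* The query and operation counts were established above. If $\eta\ge1/80$, then $20n\eta\ge1$ and the error bound is trivial. Assume $\eta<1/80$.

Consider a test on $S$ for which $T|S$ is one of the candidates. By Eqn. (1), it selects $T|S$ whenever
$$|F(S)-f_{T,p}(S)|+\sum_{i\in S}|\hat p_i-p_i|<\tfrac12\,\text{gap}.\tag{4}$$

For a pair test, the left side is at most $3\eta$. Thus all mixed labels are correct, as are all labels from line 4 of weight greater than $6\eta$. The crossings found in line 3 are then crossings of $T$, so Lemma 1 makes $T|S$ a candidate in each crossing test. There the left side is at most $5\eta<1/16$, and these labels are correct too.

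Lemma 3 with $\theta=6\eta$, followed by Eqn. (1), bounds the error by $12n\eta+n\eta$.

Under the additional assumption, every $r_i$ exceeds $6\eta$. All labels are then correct and retained. Prop. 1 with $Z=\emptyset$ gives $f_{\hat T,\hat p}=f_{T,\hat p}$. Eqn. (2) gives the last bound, since $p_i(1-p_i)\ge\rho/2$. □

**Corollary 1.** *If two NAT tables differ by at most $\gamma$ at every entry of order at most four, they differ by at most $20n\gamma$ everywhere.*

*Proof:* Run Algorithm 1 on their average, and apply Theorem 1 to each model with $\eta=\gamma/2$. □

### 4.4 Arbitrary and Multi-Valued CPTs

Xiang and Truong left open the treatment of CPTs outside the NAT class and of multi-valued variables. Theorem 1 yields a guarantee for each.

**Corollary 2.** *Let $P$ be any table with $P(\emptyset)=0$, and let $\mathrm{OPT}=\min_{T,p}\|P-f_{T,p}\|$. If every answer is within $\gamma$ of $P$, then*
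$$\|P-f_{\hat T,\hat p}\|\le(20n+1)\,\mathrm{OPT}+20n\gamma.$$

*Proof:* Apply Theorem 1 to a minimizing model with $\eta=\mathrm{OPT}+\gamma$, and use the triangle inequality. □

In a multi-valued NAT model [Xia12], the effect has grades $0,\dots,h$, and each cause has at most $m$ active values. Fix a grade $g\ge1$ and an active value for each cause. The probability that the effect reaches at least $g$, as a function of the active set, is then a binary NAT table. All these tables share one tree. A query asks for one such cumulative probability.

**Corollary 3.** *A multi-valued NAT model can be acquired in polynomial time from $O(hm^2n^2)$ queries of order at most four. If every answer has error at most $\eta$, every cumulative probability of the acquired model has error at most $20n\eta$.*

*Proof:* Call a cause together with an active value an *item*. Query every item at every grade. Replace its answer at grade $g$ by the minimum of its answers at grades $1,\dots,g$. The values become nonincreasing in $g$ and remain within $\eta$ of the truth.

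For each grade, run lines 2–4 on items, using only pairs and quadruples whose items belong to distinct causes. Attach each weighted label to the underlying pair of causes. Run lines 5 and 6 once on the pooled labels, treating contradictory labels as unrealizable.

We may assume $\eta<1/80$. As before, all labels of weight greater than $6\eta$ are correct and retained. For each fixed grade and choice of values, they include all labels required in the proof of Lemma 3. The error bound of Theorem 1 follows for each of these binary tables. □

## 5 LIMITS OF NAT ACQUISITION

For lower bounds, we allow a method to be adaptive and randomized, to know $\eta$, to use unlimited computation, and to return any table.

**Definition 3.** A method has *amplification* $K$ if the following holds for every $\eta>0$, every NAT table $f$, and every table $F$ with $\|F-f\|\le\eta$. When its queries are answered by $F$, it returns a table within $K\eta$ of $f$ with probability at least $2/3$.

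Algorithm 1 has amplification $20n$. A method that approximates every table $F$ within $R\cdot\mathrm{OPT}$ has amplification $R+1$. The bounds below therefore also apply to the task of Corollary 2.

**Lemma 4.** *Let $F,F'$ be within $\eta$ of NAT tables $f,f'$, respectively, where $\|f-f'\|>2K\eta$. With probability at least $1/3$, a method of amplification $K$ run on $F$ queries a set at which $F$ and $F'$ differ.*

*Proof:* Run the method on both tables with the same random choices. With probability at least $1/3$, both runs succeed. Their outputs then differ, so the run on $F$ has made such a query. □

**Theorem 2.** *Consider any method with finite amplification $K$ on $n\ge4$ causes.*

*(a) It must use queries of order four on some inputs. If its queries form a fixed list, the list contains all $\binom n4$ sets of that order.*

*(b) On some input, it makes at least $n(n+1)/2$ queries if it is deterministic, and at least $n(n+1)/6$ in expectation if it is randomized.*

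*(c) If all its queries have order at most $k\le n$, then $K\ge n/k$.*

*(d) If it makes at most $Q$ queries, of any orders, then $K\ge n/(4\lceil\log_2(4Q)\rceil)$.*

*Proof:* For (a), fix any $W=\{a,a',b,b'\}$. Take $T_\wedge$ and $T_\vee$ with $p_a=p_{a'}=1$ and $p_b=p_{b'}=0$. In each model, attach any remaining causes through a top $\vee$ gate, and give them probability 1.

Both tables equal 1 on sets not contained in $W$. They agree on proper subsets of $W$ by Lemma 2, and they differ by 1 at $W$. Apply Lemma 4 with $F=f$, $F'=f'$ and $2K\eta<1$. The method queries $W$ with probability at least $1/3$.

For (b), choose $0<\delta<1/2$ with $4K\delta<1$, and put $\eta=2\delta^2$. Let $F=f$ be the noisy-OR with all parameters $1-\delta$. For $W=\{i\}$, obtain $f_W$ by changing $p_i$ to $1-2\delta$. For $W=\{i,j\}$, obtain $f_W$ by replacing the two inputs $i,j$ with the single input $i\wedge j$.

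The tables $f$ and $f_W$ agree on sets that do not contain $W$. On proper supersets of $W$, both lie in $[1-2\delta^2,1]$. At $W$, they differ by at least $\delta>2K\eta$. Let $F'$ equal $f_W$ at $W$ and $F$ elsewhere, so that $\|F'-f_W\|\le\eta$. By Lemma 4, the run on $F$ queries each of these $n(n+1)/2$ sets with probability at least $1/3$. A deterministic method queries all of them.

For (c), let $f$ and $f'$ be the noisy-ORs with all parameters $\delta$ and $2\delta$, respectively. Obtain $F$ and $F'$ by replacing their entries of order at most $k$ with the average of $f$ and $f'$. By Eqn. (1), we may take $\eta=k\delta/2$. No permitted query distinguishes $F$ from $F'$, so Lemma 4 gives
$$Kk\delta\ge(1-\delta)^n-(1-2\delta)^n.$$
Divide by $\delta$ and let $\delta\to0$.

For (d), put $t=\lceil\log_2(4Q)\rceil$, take $0<\delta\le n^{-2}$, and put $\eta=t\delta$. Let $F=f$ be the zero table, which is a NAT table. For $A\subseteq C$, let $f_A$ be the table of
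$$\Big(\bigvee_{i\in A}i\Big)\wedge\Big(\bigvee_{i\notin A}i\Big)$$
with all parameters $\delta$, omitting an empty group. Call a set *revealing* if it has more than $t$ causes and lies within $A$ or within $C\setminus A$.

A set meeting both groups has value at most $(n\delta)^2\le\eta$. A set of at most $t$ causes has value at most $t\delta=\eta$. Hence the table $F_A$ that equals $f_A$ on revealing sets and 0 elsewhere is within $\eta$ of $f_A$.

Choose $A$ uniformly at random. A fixed set is revealing with probability at most $2^{-t}$, and the run on $F$ does not depend on $A$. Thus, for some $A$, this run queries a revealing set with probability at most $Q2^{-t}\le1/4$. Lemma 4 now gives
$$2Kt\delta\ge\|f_A\|\ge1-(1-\delta)^{n/2},$$
where the last bound comes from activating the larger group. Divide by $\delta$ and let $\delta\to0$. □

Parts (a) and (d) use parameters equal to 0 or 1 only for convenience. By Eqn. (1), moving them slightly into $(0,1)$ and enlarging $\eta$ by an arbitrarily small amount gives the same conclusions for strictly uncertain causes.

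## 6 SAMPLING ERRORS

In a *scenario* [XT14], a method chooses an active set $S$ and observes a fresh outcome of the effect, which occurs with probability $f_{T,p}(S)$. Let $N(n,k,\varepsilon)$ be the least number of adaptively chosen scenarios of order at most $k$ with which some method, for every NAT model, achieves maximum error at most $\varepsilon$ with probability at least $2/3$.

**Theorem 3.** *Let $n\ge4$ and $0<\varepsilon\le1/400$. For $k\le3$, no finite number of scenarios suffices. For $4\le k\le n$,*
$$c_1\Big(\frac{n^2}{\varepsilon^2}+\frac{n^3}{k^2\varepsilon}\Big)\le N(n,k,\varepsilon)\le c_2\Big(\frac{n^2}{\varepsilon^2}+\frac{n^3\log n}{\varepsilon}\Big),$$
*where $c_1,c_2>0$ are absolute constants. Algorithm 1, run on relative frequencies, attains the upper bound. The first term of the lower bound holds even if the model is known to be a noisy-OR.*

*Proof:* For $k\le3$, the two models in Theorem 2(a) generate identical data and are at distance 1. We prove the remaining bounds in turn.

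*Upper bound.* Write $f=f_{T,p}$ and $\tau=\varepsilon/(400n)$. Answer each query with the relative frequency from $M=\lceil201\ln(20n^2)/\tau\rceil$ fresh scenarios. For single causes, use $\max(M,\lceil20n/\varepsilon^2\rceil)$ scenarios. The total is within the stated bound.

Put $d(S)=\tau+\min(f(S),1-f(S))/100$. One outcome has variance at most $100d(S)$. Conditionally on the earlier answers, Bernstein's inequality shows that an answer has error greater than $d(S)$ with probability at most $2e^{-M\tau/201}$. Hence, with probability at least $0.9$, all answers satisfy
$$|F(S)-f(S)|\le d(S).\tag{5}$$
Assume this event. All errors are below $1/80$, so the labels of weight 1 are correct, as in Theorem 1.

Consider a low pair $\{i,j\}$ of weight $w>100\tau$. Eqn. (5) gives $p_i\le1.01w+p_i/100$, so $p_i\le2w$. Likewise $p_j\le2w$, and therefore $f(\{i,j\})\le4w$. The left side of Eqn. (4) is at most
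$$0.05w+0.03w+0.03w<w/2,$$
so the label is correct. The same argument with complementary probabilities covers high pairs labeled in line 4.

Lemma 3 with $\theta=100\tau$ gives $\|f_{\hat T,\hat p}-f_{T,\hat p}\|\le\varepsilon/2$. Unconditionally, Eqn. (2) gives $\mathbb E\|f_{T,\hat p}-f\|^2\le\varepsilon^2/40$. By Markov's inequality, this second distance exceeds $\varepsilon/2$ with probability at most $0.1$. The total error is thus at most $\varepsilon$ with probability at least $0.8$.

For both lower bounds, consider a successful method using $N$ scenarios. We use the elementary estimate
$$\tfrac34s\le1-\prod_i(1-u_i)\le s\qquad\text{if } u_i\ge0,\ s=\sum_iu_i\le\tfrac12.\tag{6}$$

*Cost of the parameters.* We use Assouad's argument; see [Tsy09]. Put $\gamma=400\varepsilon\le1$. For $\sigma\in\{0,1\}^n$, let $f_\sigma$ be the noisy-OR with $p_i=(1+\gamma\sigma_i)/(4n)$.

If $\sigma$ and $\sigma'$ differ in more than $n/10$ positions, more than $n/20$ differ in the same direction. Activate just those causes. Each partial derivative of this noisy-OR entry is at least $1/2$ throughout the parameter range. Hence $\|f_\sigma-f_{\sigma'}\|\ge\gamma/160>2\varepsilon$.

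Let $f_{\hat\sigma}$ be a member of the family nearest to the method's output. On success, $\hat\sigma$ has at most $n/10$ wrong positions. Its expected number of wrong positions is therefore at most $n/3+(2/3)(n/10)=0.4n$.

Flipping $\sigma_i$ changes $f_\sigma(S)$ only if $i\in S$, and then by at most $\gamma/(4n)$. By Eqn. (6), every table in the family satisfies $f(S)(1-f(S))\ge|S|/(16n)$. The divergence between the two outcome distributions is thus at most $\gamma^2/(n|S|)$. Summed over $i\in S$, this is at most $\gamma^2/n$.

By the chain rule, the divergence between the complete runs under $\sigma$ and under its $i$th flip, averaged over $i$, is at most $N\gamma^2/n^2$. If $N\le n^2/(50\gamma^2)$, Pinsker's inequality bounds the average total variation distance by $0.1$. For uniform $\sigma$, the expected number of wrong positions is then at least $n(1-0.1)/2=0.45n$, a contradiction. Hence $N=\Omega(n^2/\varepsilon^2)$.

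*Cost of the structure.* Put $m=\lfloor n/4\rfloor\ge n/8$ and $\delta=100\varepsilon/n$. For a matching $G$ on $C$, join each matched pair by a $\wedge$ gate. Join these gates and all unmatched causes by a top $\vee$ gate. Let $f_G$ be the resulting table with all parameters $\delta$.

Suppose that $G,G'$ have $m$ edges each and $|G\setminus G'|\ge m/2$. An edge of $G\setminus G'$ is linked by edges of $G'$ to at most two others. We can therefore greedily select $t\ge m/6$ of them whose union $S$ contains no edge of $G'$. Then $f_G(S)\le t\delta^2$, while $f_{G'}(S)\ge3t\delta/2$ by Eqn. (6). Thus
$$\|f_G-f_{G'}\|\ge t\delta\ge n\delta/48>2\varepsilon.$$
Let $\hat G$ be an $m$-edge matching whose table is nearest to the method's output. On success under $f_G$, it contains more than half of $G$.

Choose an $m$-edge matching $G$ uniformly, choose $g\in G$ uniformly, and put $H=G\setminus\{g\}$. With data from $f_G$, we have $\Pr[g\in\hat G]\ge1/3$. Given $H$, the edge $g$ is uniform among
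$$D=\binom{n-2m+2}{2}\ge\max(6m,\,n^2/8)$$
pairs. With data from $f_H$, it follows that $\Pr[g\in\hat G]\le m/D\le1/6$.

The tables $f_G$ and $f_H$ differ only on sets containing both ends of $g$, and there by at most $2\delta$. Couple the two runs until their outcomes first differ. The probability that they separate is at most $2\delta$ times the expected number of scenarios containing $g$ in the run under $f_H$.

Each scenario contains at most $\binom k2$ pairs. Averaging over $g$ and $H$ gives
$$\frac16\le\frac{2\delta N\binom k2}{D}\le\frac{8\delta Nk^2}{n^2}.$$
Hence $N\ge n^3/(4800k^2\varepsilon)$. The larger of the two lower bounds is at least half their sum. □

In particular, if $\varepsilon$ is also at most $1/(n\log n)$, then $N(n,k,\varepsilon)=\Theta(n^2/\varepsilon^2)$ for every $4\le k\le n$. At that accuracy, an unknown NAT examined with four active causes costs, up to a constant, no more than a noisy-OR examined with arbitrary scenarios.

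## 7 CONCLUSION

Pairwise interactions identify a NAT, but imprecise probabilities of order three or less do not control its CPT. Order four does. Replacing selected pair queries by crossing tests gives a polynomial-time method with a guarantee on every entry. It uses exactly as many probabilities as any deterministic method with finite error amplification must use.

Some gaps remain. With polynomially many queries of unrestricted order, the best amplification lies between orders $n/\log n$ and $n$. The sampling bounds differ by at most a factor of order $\log n$ for fixed $k$, but they can be further apart when $k$ grows. Our results also assume that the method can choose its queries and that every cause can be inactive. They do not cover a leak that is always active [XJ16].
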